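# Do Length and GC Content Identify a Generic Profile Hidden Markov Model?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A profile hidden Markov model (HMM) describes a family of molecular sequences position by position, and it is fitted to sequences whose letters are read in order. We ask whether the order is needed. Suppose that each sequence is replaced by two numbers, its length and its number of G and C letters. We study the standard topology, with one known emission distribution shared by the insertion states.

For $n\ge2$ match states, and for all parameter values outside an algebraic hypersurface, we prove that the joint distribution of these two numbers determines every transition probability and the GC probability of every match state, up to two symmetries. One reverses the model, and the other exchanges the self-loops of its first and last insertion states. Exactly two or four values of these parameters therefore fit the distribution. Under the same conditions, the counts of all the letters determine the entire model up to the same symmetries. Neither of the two numbers suffices alone, and without deletion states the counts do not determine the order of the match states.

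**KEYWORDS:** profile hidden Markov models, generic identifiability, sequence composition

## 1 INTRODUCTION

Profile HMMs, introduced in [7], are the usual statistical description of a protein or DNA family. In the standard form of [4], a model with $n$ match states also has $n$ silent deletion states and $n+1$ insertion states. The match states lie in a line and correspond to the columns of an alignment.

Pattabiraman and Warnow [10, 11] asked whether such a model is determined by its distribution on sequences. In [10] they showed that a model without deletion states is identifiable when no match state emits the insertion distribution. They also showed that the standard model with one match state is not identifiable, and they left open what can be identified in longer models. Their equations use the probability that a given letter comes first, second, and so on.

Here we ask what remains when all positional information is discarded, and only the length and GC count of each sequence are recorded. One might expect little to remain, because a profile is an ordered list of columns. However, a path that skips one column has a different probability of skipping the next. We show that this dependence is generically enough to put all the columns back in order and recover their parameters. So the deletion states, which obstruct identification in [10], are what make it possible here.

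| Topology | Ambiguity left by the two counts | Theorem |
|---|---|---|
| No deletion states | at least all orderings of the match emissions | 2.1 |
| Standard, $n=1$, generic | at most 8 models | 2.4 |
| Standard, $n\ge2$, generic | exactly 2 or 4 models | 2.5 |
| No insertion–deletion edges, $n\ge2$, generic | exactly 2 models | 2.10 |

Generic identifiability is known for unrestricted HMMs [2, 12, 13], and the complexity of deciding identifiability is studied in [14]. These works use ordered observations. Generic results for unrestricted HMMs also say nothing about profile HMMs, which form a family of measure zero. Huang and Schneider [8] learn HMMs from unordered observations under a different sampling scheme, and Acharya et al. [1] study the reconstruction of one string, up to reversal, from the compositions of all its substrings.

Our proof splits a polynomial into a left and a right factor, as in inverse eigenvalue problems for Jacobi matrices [6]. There the splitting is part of the data. Here it is hidden, and showing that it is determined is the main step. We know of no earlier work on recovering a profile HMM from counts.

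## 2 RESULTS

### 2.1 Preliminary material and notation

Write $M_0$ and $M_{n+1}$ for the begin and end states. For $0\le j\le n$, each of $M_j,D_j,I_j$ has an edge to each of $M_{j+1},D_{j+1},I_j$, except that $D_0$ and $D_{n+1}$ do not exist. Every edge has positive probability, and there are $6n+1$ free transition probabilities. Match state $M_j$ emits from $\mathcal P_j$, and all insertion states emit from a known distribution $\mathcal P_{ins}$.

Fix a nonempty proper subset $B$ of the alphabet, such as $\{G,C\}$. Put $\pi=\mathcal P_{ins}(B)$ and $\delta_j=\mathcal P_j(B)-\pi$. The *count distribution* is the joint distribution of the length of a sequence and its number of letters in $B$. It depends only on the transition probabilities and the $\delta_j$. We call this list of $7n+1$ free parameters a *model* $\theta$. Primes refer to a second model $\theta'$.

**The generating function.** Mark letters in $B$ by $X$ and all other letters by $Y$, and change variables to $t=\pi X+(1-\pi)Y$ and $s=X-Y$. An inserted letter then contributes $t$, and a letter from $M_j$ contributes $t+\delta_js$.

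Let $W_j$ be the matrix of transition probabilities from $(M_j,D_j)$ to $(M_{j+1},D_{j+1})$. Let $u_j$ be the column of probabilities of entering $I_j$, let $v_j$ be the row of probabilities of leaving it, and let $r_j$ be its self-loop probability. Set

$$T_j(t)=W_j+\frac{t}{1-r_jt}\,u_jv_j ,$$

so that $T_0$ is a row and $T_n$ is a column. The count distribution has generating function

$$F(t,s)=T_0\begin{pmatrix}t+\delta_1s&0\\0&1\end{pmatrix}T_1\cdots\begin{pmatrix}t+\delta_ns&0\\0&1\end{pmatrix}T_n. \tag{1}$$

Thus $F\prod_j(1-r_jt)$ is a polynomial of total degree at most $2n+1$. If no $\delta_j$ vanishes, then $F$ has degree $n$ in $s$. Among such models the count distribution therefore determines $n$, and from now on we compare models with the same $n$.

**Two symmetries.** Running the random path backwards gives the *reversal* of $\theta$. Its transition probability from $y$ to $x$ is $N(x)P(x,y)/N(y)$, where $P$ denotes the original transition probabilities and $N$ the expected numbers of visits. It has the standard topology and the same $F$.

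For the second symmetry, multiply $T_0$ and divide $T_n$ by

$$\frac{(1-r_0t)(1-r_n)}{(1-r_nt)(1-r_0)}.$$

This preserves $F$ and the row sums at $t=1$. The four new entries again have the form $a+bt/(1-rt)$ with $a>0$, but $r_0$ and $r_n$ have changed places. They come from a model exactly when the four coefficients $b$ are positive. We then call that model the *loop exchange* $\theta^\sharp$. It exists when $r_0$ is close enough to $r_n$, and it does not exist when $r_n<r_0$ and $u_0$ is small enough.

**Generic models.** A model is *generic* if its free parameters are algebraically independent over $\mathbb Q$. The condition $F=F'$ is a finite system of polynomial equations. By the Tarski–Seidenberg theorem [3], the exceptions to each identifiability statement below form a semialgebraic set. Generic models are dense, so this set has empty interior and lies in an algebraic hypersurface.

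### 2.2 No deletion nodes, or only one count

**Theorem 2.1.** *(a) In a profile HMM without deletion states, permuting $\mathcal P_1,\dots,\mathcal P_n$ does not change the joint distribution of the letter counts.*

*(b) In the standard topology, fix $n\ge1$ and the emission distributions. For almost every choice of transition probabilities, infinitely many other choices give the same length distribution. The same holds for the distribution of the number of letters in $B$.*

*Proof.* (a) Every path visits each match state once, and the letters emitted there are independent of the path.

(b) Either generating function is the restriction of (1) to a line, and it takes the value 1 at $X=Y=1$. It is therefore specified by $r_0,\dots,r_n$ and $2n+1$ coefficients of its numerator. These are $3n+2$ polynomials in $6n+1>3n+2$ variables. The fiber through any point of maximal Jacobian rank has positive dimension. □

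### 2.3 Coordinates for the standard profile HMM

Let $\theta$ be generic, and put $\tau_j=1/r_j$ and $\kappa_j=1/\delta_j$. Each entry of $T_j$ is a ratio of linear polynomials with its pole at $\tau_j$. Let $\zeta_j$, $p_{j+1}$ and $q_j$ be the zeros of its $MM$, $MD$ and $DM$ entries.

We rescale (1) in three steps. First divide each $T_j$ by its $MM$ entry. Next divide the $j$th diagonal matrix by $\delta_j$, and move its lower entry $\kappa_j$ into the $D$ row of $T_j$. Finally move a constant from the $D$ column of $T_{j-1}$ to the $D$ row of $T_j$, so that every $MD$ entry tends to 1 as $t\to\infty$. For a constant $c\neq0$, the result is

$$F=c\prod_{j=0}^n\frac{t-\zeta_j}{t-\tau_j}\;\Psi(t,s),\qquad \Psi=U_0Z_1U_1\cdots Z_nU_n, \tag{2}$$

where $Z_j=\operatorname{diag}(s+\kappa_jt,\,1)$ and

$$U_j=\frac1{t-\zeta_j}\begin{pmatrix}t-\zeta_j&t-p_{j+1}\\ \xi_j(t-q_j)&d_j(t-\tau_j)+h_j\end{pmatrix}. \tag{3}$$

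As before, $U_0$ has only the first row and $U_n$ only the first column. Since $(1-r_jt)T_j$ has rank one at $t=\tau_j$, so does $U_j$. This forces

$$h_j=\xi_j(\tau_j-q_j)(\tau_j-p_{j+1})/(\tau_j-\zeta_j).$$

The *coordinates* of $\theta$ are $\tau_j,\zeta_j$ for $0\le j\le n$, then $\kappa_j,\xi_j,p_j,q_j$ for $1\le j\le n$, and $d_j$ for $1\le j<n$. They are rational functions of $\theta$.

Conversely, $\theta$ is a rational function of them. The constants used in the rescaling are recovered, from $T_n$ back to $T_0$, from the condition that the rows of $T_j(1)$ sum to 1. Then $T_j$ gives $W_j$, $r_j$ and $u_jv_j$, and the entries of $v_j$ sum to $1-r_j$. There are $7n+1$ coordinates, so they are algebraically independent.

For $a\le b$, let $\Psi_{[a,b]}$ be the $MM$ entry of $U_{a-1}Z_aU_a\cdots Z_bU_b$. It is the generating function of the paths from $M_{a-1}$ to $M_{b+1}$, omitting the letters of these two states, scaled to be monic in $s$. Reversal therefore just mirrors these polynomials.

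Expand $\Psi_{[a,b]}$ according to the set of deleted columns. A retained column $j$ contributes $s+\kappa_jt$. A maximal run of deleted columns contributes a function of $t$ that is bounded at infinity. The runs $\{j\}$ and $\{j,j+1\}$ contribute

$$x_j=\xi_j\frac{(t-p_j)(t-q_j)}{(t-\zeta_{j-1})(t-\zeta_j)}=\xi_j+\frac{\alpha_j}{t-\zeta_{j-1}}+\frac{\beta_j}{t-\zeta_j}, \tag{4}$$

$$G_j=\xi_{j+1}\bigl(d_j(t-\tau_j)+h_j\bigr)f_j,\qquad f_j=\frac{(t-p_j)(t-q_{j+1})}{(t-\zeta_{j-1})(t-\zeta_j)(t-\zeta_{j+1})}. \tag{5}$$

Equation (4) defines $\alpha_j$ and $\beta_j$. With $\beta_0=\alpha_{n+1}=\omega_0=\omega_n=0$, define

$$\rho_j=\beta_j+\alpha_{j+1},\qquad \omega_j=\frac{(d_j-\xi_j)\xi_{j+1}}{\kappa_{j+1}-\kappa_j},\qquad \eta_j=\alpha_j+\beta_j+\omega_j-\omega_{j-1}.$$

Summing gives

$$\eta_1+\dots+\eta_j=\rho_0+\dots+\rho_{j-1}+\beta_j+\omega_j\qquad(1\le j\le n). \tag{6}$$

Finally, put $L_j(s)=\Psi_{[1,j]}(\tau_j,s)$ and $R_j(s)=\Psi_{[j+1,n]}(\tau_j,s)$, with $L_0=R_n=1$. We call $\tau_1,\dots,\tau_{n-1}$ the *inner poles* and $\tau_0,\tau_n$ the *end poles*.

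**Lemma 2.2.** *Let $\theta$ be generic.*

*(a) The coefficient of $s^{n-1}$ in $\Psi$ is $\sum_j(\kappa_jt+x_j)$, and its residue at $\zeta_j$ is $\rho_j$.*

*(b) As $t\to\infty$, the $n$ roots of $\Psi$ are $s=-\kappa_jt-\xi_j-\eta_j/t+O(t^{-2})$.*

*(c) We have $\Psi(\tau_j,s)=L_j(s)R_j(s)$. For $j\ge1$, the coefficient of $s^{j-1}$ in $L_j$ is*

$$\sum_{i=1}^{j}(\kappa_i\tau_j+\xi_i)+\sum_{i=0}^{j-1}\frac{\rho_i}{\tau_j-\zeta_i}+\frac{\beta_j}{\tau_j-\zeta_j}. \tag{7}$$

*Proof.* Part (a) and formula (7) follow from the expansion into runs and (4). For an inner pole, $U_j(\tau_j)$ has rank one and $MM$ entry 1. It is therefore its first column times its first row, which gives the factorization in (c).

For (b), put $s=-\kappa_jt+\sigma$ with $\sigma$ bounded. Write $m_i=s+\kappa_it$ and $w_i=G_i-x_ix_{i+1}$, and omit terms involving $w_0$ or $w_n$. Each $m_i$ with $i\ne j$ has order $t$. Keeping the terms that delete at most one column other than $j$, we obtain

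$$\frac{\Psi}{\prod_{i\ne j}m_i}=(\sigma+x_j)\Bigl(1+\sum_{i\ne j}\frac{x_i}{m_i}\Bigr)+\frac{w_{j-1}}{m_{j-1}}+\frac{w_j}{m_{j+1}}+O(t^{-2}).$$

This is analytic in $\sigma$ and $1/t$, and $w_i(\infty)=(\kappa_{i+1}-\kappa_i)\omega_i$. The implicit function theorem gives the root $\sigma=-x_j-(\omega_j-\omega_{j-1})/t+O(t^{-2})$. □

These formulas give a *reconstruction* that we use several times. Suppose that the ordered lists $\tau,\zeta,\rho,\kappa,\xi,\eta$ and the factors $L_j$ are known. Then (7) gives $\beta_j$, and $\alpha_j=\rho_{j-1}-\beta_{j-1}$. Next (4) gives $p_j,q_j$ as the roots of a quadratic, and (6) gives $d_j$.

**Lemma 2.3.** *Let $\theta$ be generic, and let $\theta'$ have the same count distribution. Then $\theta'$ is generic, and $\mathbb Q(\theta)$ and $\mathbb Q(\theta')$ have the same algebraic closure $\Omega$ in $\mathbb C$. The two models have the same $\Psi$ and the same unordered sets*

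$$\{\tau_j\},\qquad\{(\zeta_j,\rho_j)\},\qquad\{(\kappa_j,\xi_j,\eta_j)\}. \tag{8}$$

*Proof.* Let $K$ be the field generated by the Taylor coefficients of $F(t,s)$. By (2), the leading coefficient of $F$ in $s$ determines the sets $\{\tau_j\}$ and $\{\zeta_j\}$, and dividing by it gives $\Psi$. By Lemma 2.2, $F$ determines all the sets (8), and their entries are algebraic over $K$. So are the coefficients of the monic factors $L_j$.

The reconstruction now shows that every coordinate of $\theta$ is algebraic over $K$. Hence $K$ has transcendence degree $7n+1$. Since $K\subseteq\mathbb Q(\theta')$, the model $\theta'$ is generic, and the same argument applies to it. □

### 2.4 The standard profile HMM with one match state

**Theorem 2.4.** *Let $\theta$ be generic with $n=1$. A model has the same count distribution as $\theta$ if and only if its coordinates are obtained by exchanges within the pairs $(\tau_0,\tau_1)$, $(\zeta_0,\zeta_1)$ and $(p_1,q_1)$. There are at most eight such models.*

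*Proof.* Here $\Psi=s+\kappa_1t+x_1$. By (2), (4) and Lemma 2.3, $F$ determines $\kappa_1$, $\xi_1$ and the three unordered pairs. Conversely, these determine $F$, since $F(1,0)=1$ fixes $c$. □

Exchanging $p_1$ and $q_1$ changes only how a path through $D_1$ divides its letters between $I_0$ and $I_1$. It preserves even the distribution on sequences, in agreement with the non-identifiability found in [10].

### 2.5 The standard profile HMM with two or more match states

**Theorem 2.5.** *Let $\theta$ be generic with $n\ge2$. The models with $n$ match states and the same count distribution are exactly $\theta$, its reversal, and, if it exists, $\theta^\sharp$ together with its reversal.*

Fix $\theta'$ with $F'=F$. By Lemma 2.3, the two models can differ in how they order the sets (8), how they split each $\Psi(\tau_j,s)$ into $L_j$ and $R_j$, and which zero of $x_j$ they call $p_j$. We treat the splittings first.

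**Lemma 2.6.** *Let $f=\Psi_{[a,b]}(\tau_m,s)$ be a nonconstant $L_m$ or $R_m$, and let $e\in\{a,b\}$. Let $E$ be the algebraic closure of the field generated by all coordinates except $\kappa_e$. Then $f$ is irreducible over $E(\kappa_e)$.*

*Proof.* Take $e=b$. The other case is the same argument from the right. Let $(V_1,V_2)$ be the first row of $U_{a-1}Z_a\cdots Z_{b-1}U_{b-1}$ at $t=\tau_m$. Then

$$f=(s+\kappa_b\tau_m)V_1+\gamma V_2,\qquad \gamma=U_b^{DM}(\tau_m)\ne0.$$

This has degree one in $\kappa_b$. By Gauss's lemma, it suffices to show that $V_1$ and $V_2$ are coprime in $E[s]$.

Build the row from left to right. Its entries start out coprime, because the first is 1. Just before multiplication by $Z_i$, the second entry has nonzero leading coefficient $U_{i-1}^{MD}(\tau_m)$ and does not involve $\kappa_i$. It is therefore not divisible by $s+\kappa_i\tau_m$, and $Z_i$ preserves coprimality.

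The matrix $U_i(\tau_m)$ also preserves coprimality for $a\le i<b$, because it is invertible. Indeed $i\ne m$, so $\det U_i$ does not involve $\tau_m$, and this function is nonzero because it tends to $d_i-\xi_i$ at infinity. □

Let $j<k$, let $\lambda$ be a root of $\Psi(\tau_j,s)$, and let $\mu$ be a root of $\Psi(\tau_k,s)$. We say that $\theta$ *separates* this pair if $L_j(\lambda)=R_k(\mu)=0$. The same definition applies to $\theta'$, using its own order of the poles and its own factors. The idea of the next lemma is that, when the two poles are made to coincide, the separated pairs are exactly those that can never meet.

**Lemma 2.7.** *Let $j<k$ and $(j,k)\ne(0,n)$. Every pair of roots at $\tau_j$ and $\tau_k$ that is separated by $\theta'$ is separated by $\theta$.*

*Proof.* Consider the valuation of $\mathbb Q(\theta)$ given by the order of divisibility by $\tau_j-\tau_k$. It extends to $\Omega$, and $\operatorname{Aut}(\Omega/\mathbb Q(\theta))$ permutes its extensions [9]. For an extension, write $\mathcal O$ for its valuation ring and $\equiv$ for congruence modulo the maximal ideal.

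*Step 1: a pair separated by $\theta'$ is not congruent for any extension.* All entries of (8) lie in $\mathcal O$. The $\xi_i$, the differences of distinct $\zeta$'s, the differences of distinct $\kappa$'s, and all differences between a $\tau$ and a $\zeta$ are units. Each $\Psi(\tau_i,s)$ is monic over $\mathcal O$. So its roots, and hence the coefficients of every $L'_i$, lie in $\mathcal O$.

The reconstruction of $\theta'$ uses only ring operations, division by these units, and roots of monic quadratics. All coordinates of $\theta'$ therefore lie in $\mathcal O$.

Write $\{\tau_j,\tau_k\}=\{\tau'_a,\tau'_b\}$ with $a<b$. By (3), $U_i'(\tau'_a)\equiv U'_i(\tau'_b)$ for every $i$. So both splittings hold at once in the residue field:

$$\Psi(\tau_j,s)\equiv L'_a(s)\,\Psi'_{[a+1,b]}(\tau'_a,s)\,R'_b(s).$$

The discriminant of $\Psi(\tau_j,s)$ is not divisible by $\tau_j-\tau_k$, since setting every $\xi_i=0$ turns this polynomial into $\prod_i(s+\kappa_i\tau_j)$. Its reduction thus has distinct roots. No root of $L'_a$ is congruent to a root of $R'_b$.

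*Step 2: a pair not separated by $\theta$ is congruent for some extension.* Fix one extension. The same computation for $\theta$ gives $L_k\equiv L_jH$ and $R_j\equiv HR_k$, where $H$ has degree $k-j\ge1$.

An unseparated pair consists of roots of $(L_j,L_k)$, of $(R_j,R_k)$, or of $(R_j,L_k)$. The congruences show that each of these three classes, if nonempty, contains a congruent pair. It remains to show that $\operatorname{Aut}(\Omega/\mathbb Q(\theta))$ is transitive on each class.

In each class, one polynomial has an end column $e$ whose coordinate $\kappa_e$ is absent from the other polynomial:

- For $(L_j,L_k)$, take $e=k$.
- For $(R_j,R_k)$, take $e=j+1$.
- For $(R_j,L_k)$, take $e=n$ if $k<n$. Otherwise $j>0$, and we take $e=1$.

By Lemma 2.6, both polynomials are irreducible over $\mathbb Q(\theta)$, and the one involving $\kappa_e$ stays irreducible after a root of the other is adjoined. This gives transitivity. □

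**Lemma 2.8.** *After reversing $\theta'$ if necessary, $\tau'_j=\tau_j$, $L'_j=L_j$ and $R_j'=R_j$ for $1\le j<n$.*

*Proof.* We first show that the two models have the same set of inner poles.

Let $n\ge4$, and suppose that an end pole of $\theta$ is inner for $\theta'$. Since $\theta'$ has at least three inner poles, some pole is inner for both models. At these two poles $\theta'$ separates a pair of roots and $\theta$ separates none, contrary to Lemma 2.7.

Let $n\le3$, and let $K_\Psi$ be the algebraic closure of the field of definition of $\Psi$. The end poles do not lie in $K_\Psi$, since $\Psi$ does not involve them. We claim that the inner poles do, which characterizes them in the same way for both models.

By Lemma 2.2, all $\zeta,\rho,\kappa,\xi,\eta$ lie in $K_\Psi$. The function $\Psi(t,-\kappa_1t)$ is nonzero by Lemma 2.2(b). It vanishes at $p_1$, because only paths through $D_1$ contribute to it. So $p_1\in K_\Psi$, and $x_1(p_1)=0$ gives $\beta_1\in K_\Psi$. Symmetrically, $q_n$, $\alpha_n$ and $\beta_{n-1}$ lie in $K_\Psi$.

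As $n\le3$, all $\alpha$ and $\beta$ now lie in $K_\Psi$, and hence so do all $p,q,d$. The coefficient of $s^{n-2}$ in $\Psi$ shows that $\sum_jG_j\in K_\Psi(t)$. The functions $f_j$ in (5) are linearly independent, since each has a pole that the earlier ones lack. Therefore $h_j-d_j\tau_j\in K_\Psi$, and $U_j$ is defined over $K_\Psi$. Its determinant is nonzero and vanishes at $\tau_j$, which proves the claim.

If $n=2$, then $\tau'_1=\tau_1$, and $L'_1$ is $L_1$ or $R_1$. Reversal takes the second case to the first.

If $n\ge3$, apply Lemma 2.7 in both directions. The two models separate the same pairs at any two inner poles. For the poles $\tau_1$ and $\tau_2$, exactly one root at $\tau_1$ belongs to a separated pair. Writing $\tau_1=\tau'_a$, we conclude that $L'_a$ or $R'_a$ has degree one. Reverse $\theta'$ if necessary so that $a=1$.

For $2\le k<n$ we then have $\tau_k=\tau'_b$ with $b>1$. Comparing the separated pairs at $\tau_1$ and $\tau_k$ gives $L'_1=L_1$ and $R'_b=R_k$. Degrees give $b=k$, and Lemma 2.2(c) gives the remaining factors. □

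*Proof of Theorem 2.5.* The listed models have the same $F$ by Section 2.1. For the converse, orient $\theta'$ as in Lemma 2.8.

Every coordinate of $\theta$ is algebraic over the $7n+1$ numbers

$$\tau,\ \zeta,\ \rho,\ \kappa,\ \xi,\quad \beta_1,\dots,\beta_{n-1},\quad \eta_1,\dots,\eta_{n-1}.$$

These numbers are therefore algebraically independent. Let $K_1$ be the algebraic closure of the field generated by all of them except the $\eta_i$. By (6), $\sum_{i=1}^n\eta_i\in K_1$. Up to a scalar, this is the only $K_1$-linear relation among the $\eta_i$ modulo $K_1$.

Since $L_j'=L_j$, formula (7) gives $\beta'_j\in K_1$. Thus all coordinates of both models, other than $d$ and $d'$, lie in $K_1$. Put

$$S_j=\eta_1+\dots+\eta_j,\qquad g_j=(\kappa_{j+1}-\kappa_j)(t-\tau_j)f_j\in K_1(t).$$

By (5) and (6), $G_j-S_jg_j\in K_1(t)$. Hence, for $a<b$, the third-highest coefficient in $s$ of $\Psi_{[a,b]}$ equals

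$$\sum_{a\le j<b}S_j\,g_j(t)\quad\text{modulo }K_1(t), \tag{9}$$

and likewise for $\theta'$.

*The columns are in the same order when $n\ge3$.* For $2\le m\le n-1$, apply (9) to $L_m=L'_m$. Since $g'_{m-1}(\tau_m)\ne0$, we obtain

$$S'_{m-1}\in \operatorname{span}_{K_1}(1,S_1,\dots,S_{m-1},S'_1,\dots,S'_{m-2}).$$

Suppose inductively that $\eta'_i=\eta_i$ for $i<m-1$. Then $\eta'_{m-1}$ lies in the span of $1,\eta_1,\dots,\eta_{m-1}$. Because $m-1\le n-2$, no later $\eta_i$ lies in this span, and so $\eta'_{m-1}=\eta_{m-1}$. This settles the first $n-2$ columns.

Applying (9) to $R_{n-2}=R'_{n-2}$ shows that $\eta'_n\in K_1+K_1\eta_n$, so $\eta'_n=\eta_n$. By (8), the ordered lists $\kappa,\xi,\eta$ agree in the two models.

*Comparing zeros.* Apply (9) to $\Psi=\Psi'$. For $n\ge3$ we have $S'_j=S_j$, so $g'_j=g_j$. For $n=2$ we have $S'_1=\pm S_1$ modulo $K_1$, so $g'_1=\pm g_1$. In both cases,

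$$\{p'_j,q'_{j+1}\}=\{p_j,q_{j+1}\}\qquad(1\le j<n). \tag{10}$$

*The columns are in the same order when $n=2$.* Otherwise $\kappa'_1=\kappa_2$. Formula (7) then shows that $\beta'_1$ equals $(\tau_1-\zeta'_1)\tau_1(\kappa_1-\kappa_2)$ plus an element of $\mathbb Q(\tau,\zeta,\rho,\xi,\beta)$. It is therefore transcendental over this field. But by (10), $x'_1$ vanishes at $p_1$ or $q_2$, both of which are algebraic over this field. Solving (4) for $\beta'_1$ gives a contradiction.

*The remaining coordinates agree.* Now $\kappa'=\kappa$ and $\xi'=\xi$, so these terms cancel when we compare (7) for the two models. Hence both $x_j-\xi_j$ and $x'_j-\xi_j$ are defined over $K_2=\mathbb Q(\tau,\zeta,\rho,\beta)$.

Every zero $z$ of $x_j$ or $x'_j$ is algebraic over $K_2(\xi_j)$ and satisfies $\xi_j\in K_2(z)$. Since $\xi_j$ and $\xi_{j+1}$ are independent over $K_2$, we cannot have $p'_j=q_{j+1}$. So (10) gives $p'_j=p_j$ and $q'_{j+1}=q_{j+1}$ for $1\le j<n$.

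For every $1\le j\le n$, the functions $x_j$ and $x'_j$ thus share a zero, and it is transcendental over $K_2$. Their difference lies in $K_2(t)$, so it vanishes identically. Comparing zeros gives $p'=p$ and $q'=q$. Comparing poles gives $\zeta'=\zeta$, since $n\ge2$. Then (6) gives $d'=d$.

Only the order of the two end poles remains. Its two values give $\theta'=\theta$ and $\theta'=\theta^\sharp$. □

**Corollary 2.9.** *Fix an alphabet with at least two letters, an insertion distribution, and $n\ge2$. Among standard profile HMMs with $n$ match states, almost every one is determined, up to reversal and loop exchange, by the joint distribution of its letter counts. This includes all of its emission probabilities.*

*Proof.* Apply Theorem 2.5 with $B=\{a\}$ for each letter $a$. The operations in that theorem give different transition probabilities, since they order the lists $(\tau,\zeta)$ differently. So the same operation occurs for every letter. □

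### 2.6 No edges between insertion and deletion states

The core of the Plan 7 architecture used by HMMER [5] omits the edges $I_j\to D_{j+1}$ and $D_j\to I_j$. Removing these edges from the standard topology leaves a family with $5n+1$ free parameters. Theorem 2.5 does not cover it, and the answer is different.

**Theorem 2.10.** *Let $\theta$ be generic within this family, with $n\ge2$. The only models in the family with $n$ match states and the same count distribution are $\theta$ and its reversal.*

*Proof.* The $MD$, $DM$ and $DD$ entries of $T_j$ are now constant. The normal form and Lemma 2.2(a,b) hold with $p_{j+1}=q_j=\tau_j$, and the coordinates are $\tau,\zeta,\kappa,\xi,d$. Here

$$x_j=\xi_j\frac{(t-\tau_{j-1})(t-\tau_j)}{(t-\zeta_{j-1})(t-\zeta_j)},$$

and (6) gives $d_j$. As in Lemma 2.3, any $\theta'$ with $F'=F$ is generic within the family and has the same sets (8).

By Lemma 2.2(a), $\sum_jx_j=\sum_jx'_j$. The $\xi_j$ are independent over $\mathbb Q(\tau,\zeta)$, so the summands with the same $\xi$ are equal. Two summands share a pole exactly when they are consecutive. After a reversal if necessary, we therefore have $x'_j=x_j$ for all $j$. Since $n\ge2$, this fixes the order of both $\tau$ and $\zeta$. The order of $\xi$ fixes those of $\kappa$ and $\eta$, and (6) gives $d'=d$. □

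### 2.7 Estimating parameters from finite data

We return to the standard topology. Let $Q(\theta)$ be the vector of probabilities of the pairs (length, number of letters in $B$) with length at most $3n+2$. Given $N$ independent sequences, let $\hat Q_N$ be the corresponding vector of frequencies. Let $\hat\theta_N$ minimize $\|Q(\cdot)-\hat Q_N\|$ over the closed parameter set.

**Theorem 2.11.** *Let $\theta$ be generic, with $n\ge2$ known. With probability one, every limit point of $\hat\theta_N$ is one of the two or four models in Theorem 2.5.*

*Proof.* The map $Q$ is polynomial, and $\|Q(\hat\theta_N)-Q(\theta)\|\le2\|\hat Q_N-Q(\theta)\|\to0$ almost surely. So any limit point $\theta'$ has $Q(\theta')=Q(\theta)$, and the series $F-F'$ has no terms of total degree at most $3n+2$. Multiplying by both denominators gives a polynomial of degree at most $3n+2$ with the same property. Hence $F'=F$.

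The transcendence argument of Lemma 2.3 applies on the closed parameter set as well. It shows that $\theta'$ is generic, so its transition probabilities are positive, and Theorem 2.5 applies. □

## 3 CONCLUSION

For a generic standard profile HMM with at least two match states and a known insertion distribution, shuffling the letters of every sequence leaves at most four candidate models. Two counts per sequence already determine the transition probabilities to that extent, and one does not. The counts are functions of the sequences, so the same bound applies to ordered data. This bears on the question left open in [10].

These results concern exact distributions and consistency. We have not bounded the number of sequences required, and it may be very large. We have also not given an efficient reconstruction, since the one in Section 2.3 must search over orderings and splittings. Models with transition probabilities tied across columns are not generic in our sense, and models with position-specific insertion distributions lie outside our setting. What the counts determine in those two cases remains open.
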